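# The Query Complexity of Active Deep Learning Is Determined by Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels an active learner needs to fit a norm-bounded neural network of unrestricted width, with no assumption on the input distribution or the labels. The goal is squared loss $(1+\epsilon)\mathrm{OPT}+\epsilon_0$ on the unit ball of $\mathbb R^d$, with $d$ fixed. Let $E_K$ be the error of the best degree-$K$ polynomial approximation to the activation function. We prove that the query complexity is

$$\frac1\epsilon\,\min_{K\ge1}\Big(K^d+\frac{E_K^2}{\epsilon_0}\Big)$$

up to a factor $O(\log(1/\epsilon_0))$. The lower bound holds for every continuous activation of polynomial growth and for adaptive learners. The upper bound is non-adaptive and needs only Hölder continuity and a mild tail condition. The same formula holds for ensembles of deep networks. For ReLU and its powers, sigmoid, tanh, softplus, Swish, GELU and sine, we obtain the query complexity up to constant factors.

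## 1 Introduction

When inputs are cheap and labels are expensive, a learner should choose which inputs to label. For linear regression the benefit is known exactly. In an $n$-dimensional space, $\Theta(n/\epsilon)$ labels give loss $(1+\epsilon)\mathrm{OPT}$ for arbitrary inputs and labels [CP19].

Chen, Song, Sun, Yin and Zhuo [CSS+23] posed the corresponding problem for two-layer networks, allowing an additive error $\epsilon_0$. They replace the network by its Taylor polynomial and run a linear algorithm. Assuming that a high-order derivative of the activation is bounded by $1$, they state a bound that is $O(\log^d(1/\epsilon_0)/\epsilon)$ for fixed $d$. They suggest that smoothness and dimension govern the number of labels, and they leave lower bounds open. Their hypothesis is restrictive: ReLU is not differentiable, and the derivatives of sigmoid and Swish grow factorially. This leaves the basic question:

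> *Given an activation function, how many labels are necessary and sufficient?*

We answer it for networks with biases, bounded weights and unrestricted width. Our contributions are as follows.

- **A lower bound for every activation.** A learner that uses few labels forces the activation to be close to low-degree polynomials (Theorem 4.1).
- **An algorithm that matches it up to one logarithm** (Theorem 4.2). Linearization needs a degree $K$ with $E_K^2\lesssim\epsilon_0$. Our algorithm needs only $E_K^2\lesssim K^d\epsilon_0$.
- **Exact orders for the standard activations** (Theorem 5.3), listed below. Passive learning needs $\Omega(1/(\epsilon\epsilon_0))$ labels in every row.

| Activation | Networks | Query complexity |
|---|---|---|
| $\mathrm{ReLU}^k$ | two layers, any width | $\Theta(\epsilon^{-1}\epsilon_0^{-d/(d+2k)})$ |
| ReLU | ensembles of a fixed deep architecture | $\Theta(\epsilon^{-1}\epsilon_0^{-d/(d+2)})$ |
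| sigmoid, tanh, softplus, Swish | bounded depth, any widths | $\Theta(\epsilon^{-1}\log^d(1/\epsilon_0))$ |
| GELU, sine | two layers, any width | $\Theta\big(\epsilon^{-1}\big(\frac{\log(1/\epsilon_0)}{\log\log(1/\epsilon_0)}\big)^d\big)$ |

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the general bounds, which Section 5 applies to networks. Section 6 explains the techniques, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Active linear regression.** Chen and Price [CP19] obtain the optimal linear bound by spectral sparsification. Gajjar et al. [GKM+26] handle convex constraints through the effective dimension of an enclosing ellipsoid. Neither approach gives our bounds. For $d\ge2$, a linear space that approximates the ReLU class to squared error $\epsilon_0$ under the uniform distribution has dimension $\Omega(\epsilon_0^{-d/3})$ [SX24]. An ellipsoid of effective dimension $n$ at level $\epsilon_0$ lies within $\sqrt{\epsilon_0}$ of a space of dimension $2n$, so it meets the same obstruction. Our exponent is $d/(d+2)$.

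**Active learning of nonlinear models.** Agnostic bounds are known for single-index models [GTX+24, ILTW26] and for one ReLU under Gaussian inputs [DKM26]. Adcock, Cardenas and Dexter [ACD23] give sufficient conditions for general classes in terms of a Christoffel function and covering numbers. Zhu and Nowak [ZN22] study classification with networks under smoothness and noise conditions.

**Recovery from exact samples.** Voigtlaender [Voi22] proves the $L^2$ rate $n^{-1/2-s/d}$, up to logarithms, for the Fourier-analytic Barron space of order $s$. His setting has exact labels and Lebesgue measure, and his exponent corresponds to the first row of our table. Lower bounds for ReLU networks hide an explicit bump between the samples [BGV23, GLT25]. We also hide a bump, but for a general activation we must prove that one exists.

## 3 Preliminary

**Notations.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\|\cdot\|_\infty$ be the supremum norm on $B$. Let $\mathcal P_K$ be the polynomials of total degree at most $K$, so $\dim\mathcal P_K\le(K+1)^d$. Distances to $\mathcal P_K$ are in $\|\cdot\|_\infty$. For a distribution $D$, put $\langle f,g\rangle_D=\mathbb E_D[fg]$ and $\|f\|_D^2=\langle f,f\rangle_D$.

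Throughout, $0<\epsilon\le1/4$ and $0<\epsilon_0\le1/2$. Constants $c,C$ may depend on $d$ and on the function family. They never depend on $\epsilon$, $\epsilon_0$ or the data.

### 3.1 Function families

A *dictionary* $\mathcal G$ is a nonempty set of continuous functions on $\mathbb R^d$, each of polynomial growth. It generates the family

$$\mathcal F=\Big\{\sum_{r=1}^m a_rg_r:\ m\ge1,\ g_r\in\mathcal G,\ \sum_r|a_r|\le1\Big\}.$$

Other bounds on the output weights amount to rescaling $\mathcal G$. Define

$$E_K=\sup_{g\in\mathcal G}\operatorname{dist}(g,\mathcal P_K),\qquad \Psi(\epsilon_0)=\inf_{K\ge1}\Big(K^d+\frac{E_K^2}{\epsilon_0}\Big).$$

**Definition 3.1.** $\mathcal G$ is *affine-closed* if $x\mapsto g(Ax+b)$ lies in $\mathcal G$ whenever $g\in\mathcal G$, $\|A\|\le1$ and $b\in\mathbb R^d$.

**Definition 3.2.** $\mathcal G$ is *tame* if there are constants $p,q$ with the following property. For each $\eta\in(0,1]$, there is a set of at most $(2/\eta)^p$ continuous functions such that every $g\in\mathcal G$ has $\operatorname{dist}(g-g',\mathcal P_q)\le\eta$ for some $g'$ in the set.

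### 3.2 Active learning

The learner knows a distribution $D$ whose support is a finite pool $\mathcal X\subset B$ of any size. A query at $x\in\mathcal X$ returns an independent draw from an unknown distribution $Y(x)$ of finite variance. Deterministic labels are a special case. Put $L(f)=\mathbb E(y-f(x))^2$ and $\mathrm{OPT}=\inf_{\mathcal F}L$.

**Definition 3.3.** The *query complexity* $Q(\epsilon,\epsilon_0)$ is the least $n$ with the following property. For every $D$, some randomized algorithm makes at most $n$ queries and, for every $Y$, returns with probability at least $2/3$ a function $\tilde f\in\mathcal F$ such that

$$L(\tilde f)\le(1+\epsilon)\mathrm{OPT}+\epsilon_0.\tag{1}$$

Let $f^*$ minimize $L$ over the closure $\overline{\mathcal F}$ in $L^2(D)$. By convexity,

$$\|f-f^*\|_D^2\le L(f)-\mathrm{OPT}\qquad(f\in\overline{\mathcal F}).\tag{2}$$

Hence (1) implies the form of guarantee used in [CSS+23]:

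$$\|\tilde f-f^*\|_D^2\le\epsilon\,\mathrm{OPT}+\epsilon_0.\tag{3}$$

**Algorithm 1.** The parameters $K,t_0,n,\pi$ are specified in Appendix C.

1. Fit a polynomial of degree $K$ by the algorithm of [CP19]. Let $f$ be its projection onto $\overline{\mathcal F}$.
2. Repeat $t_0+2$ times. Draw $x_1,\dots,x_n$ independently from $\pi$ and query their labels. With $u_i=D(x_i)/(n\pi(x_i))$, replace $f$ by
$$f^+=\arg\min_{h\in\overline{\mathcal F}}\Big\{\|h-f\|_D^2-2\sum_{i=1}^nu_i\,(y_i-f(x_i))\,(h-f)(x_i)\Big\}.\tag{4}$$
3. Return $\tilde f\in\mathcal F$ with $\|\tilde f-f\|_D^2\le\epsilon\epsilon_0/20$.

The values of $n$ and $\pi$ vary between rounds but do not depend on labels. All labels can therefore be requested at once.

## 4 Query Complexity of Affine-Closed Families

**Theorem 4.1 (Lower bound).** Suppose that

- $\mathcal G$ is affine-closed;
- $100\epsilon_0<\sup_{g\in\mathcal G}\|g\|_\infty^2$.

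Then $Q(\epsilon,\epsilon_0)\ge c_d\Psi(\epsilon_0)/\epsilon$, where $c_d>0$ depends only on $d$. This holds even for adaptive algorithms that may output any function and need only satisfy (3).

**Theorem 4.2 (Upper bound).** Suppose that $\mathcal G$ is tame. Then Algorithm 1 achieves (1) with probability at least $0.95$, using

$$O\big(\Psi(\epsilon_0)\log(1/\epsilon_0)/\epsilon\big)$$

labels.

## 5 Query Complexity of Active Deep Learning

### 5.1 Problem formulation

Fix a weight bound $R>0$ and a continuous activation $\phi$ of polynomial growth. We consider three dictionaries, all affine-closed.

- **Two-layer networks of any width.** Take $\mathcal G_1=\{\phi(w^\top x+b):\|w\|_2\le R,\ b\in\mathbb R\}$.
- **Deep ensembles.** Take all networks of one fixed fully connected architecture with at least one hidden layer. Weight matrices have operator norm at most $R$, and biases are arbitrary.
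- **Bounded depth, any widths.** Take $\mathcal G_1\cup\dots\cup\mathcal G_\ell$. Here $\mathcal G_{j+1}$ consists of all $\phi(Rf+b)$ with $b\in\mathbb R$ and $f$ in the family generated by $\mathcal G_j$.

For $\mathcal G_1$, restriction to a diameter shows that $E_K$ is a univariate quantity:

$$E_K=\sup_{b\in\mathbb R}\ \inf_{\deg p\le K}\ \max_{|t|\le R}|\phi(b+t)-p(t)|.$$

### 5.2 Result for general activation

**Definition 5.1.** The activation $\phi$ is *regular* if there are constants $a>0$, $C$ and $q$ such that

- $|\phi(s)-\phi(t)|\le C(1+|t|)^C|s-t|^a$ whenever $|s-t|\le1$;
- either $\phi$ is periodic, or for every $|b|\ge1$ it is within $C|b|^{-a}$ of a polynomial of degree at most $q$ on $[b-R,b+R]$.

The second condition constrains only the tails. On a bounded interval, a regular activation can be any Hölder function.

**Theorem 5.2.** Suppose that $\mathcal F$ consists of either

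- two-layer networks with a nonzero regular activation, or
- deep ensembles with ReLU, sigmoid, tanh or Swish activation.

Then, for all sufficiently small $\epsilon_0$,

$$c\,\frac{\Psi(\epsilon_0)}{\epsilon}\le Q(\epsilon,\epsilon_0)\le C\,\frac{\Psi(\epsilon_0)}{\epsilon}\log\frac1{\epsilon_0}.$$

### 5.3 Result for standard activations

**Theorem 5.3.** For all sufficiently small $\epsilon_0$, the quantity $\epsilon\,Q(\epsilon,\epsilon_0)$ has the following order.

- **(a)** $\Theta(\epsilon_0^{-d/(d+2k)})$ for two-layer networks with $\phi(t)=\max(t,0)^k$ and integer $k\ge1$. The order for $k=1$ also holds for deep ReLU ensembles.
- **(b)** $\Theta(\log^d(1/\epsilon_0))$ for sigmoid, tanh, softplus and Swish networks of bounded depth and any widths.
- **(c)** $\Theta((\log(1/\epsilon_0)/\log\log(1/\epsilon_0))^d)$ for two-layer GELU and sine networks.

### 5.4 Unknown input distribution

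**Proposition 5.4.** Suppose that

- $\mathcal G$ is as in Theorem 4.2 or Theorem 5.3;
- $E_0<\infty$, as holds for the networks above when $\phi$ is Lipschitz;
- $D$ is any unknown distribution on $B$, and $\mathbb Ey^2<\infty$.

Then (1) is achieved with probability $0.9$ from $O(1/(\epsilon\epsilon_0)+1/\epsilon_0^2)$ unlabeled samples and the same order of labels.

No condition number enters this bound.

## 6 Overview of Techniques

**A kernel that is stable for every distribution.** Each network is a polynomial plus a remainder of size $E_K$. Orthogonal projection in $L^2(D)$ would separate the two, but it can make the remainder much larger pointwise. We construct another reproducing kernel whose $L^1(D)$ norm is $O(1)$ in mean square, for every $D$. Its norms define the sampling distribution.

**Learning the two parts together.** The kernel splits the sampling error of (4) into two terms. One behaves like linear regression in dimension $K^d$. The other is a Rademacher average of remainders. Rademacher averages do not grow under convex combinations, so the width never enters.

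**Lower bound.** If some network has a tall, narrow peak, its translates are nearly orthogonal on a suitable pool, and the learner must search for the right one. If no network has such a peak, duality shows that every $g\in\mathcal G$ nearly satisfies a mean-value identity. This identity bounds the high frequencies of $g$ by a contraction argument. Its dilates bound one derivative of the low-frequency part. Together these put $g$ close to a polynomial.

## 7 Conclusion

Polynomial approximation determines the query complexity of wide networks up to one logarithm, and up to constants for the standard activations. Our results concern labels rather than running time, and they treat $d$ as fixed. We do not know whether the logarithm in Theorem 4.2 is ever necessary. For ReLU networks with several hidden layers of unrestricted width, we prove only the lower bound.

---

# Appendix

**Roadmap.** Appendix A collects standard tools. Appendix B constructs the kernels. Appendices C and D prove the upper and lower bounds. Appendix E treats networks, and Appendix F bounds the size of the unlabeled dataset.

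## A Preliminary

For a class $\mathcal R$ of functions on $B$, let $\Gamma(\mathcal R)$ be the least $\Gamma$ such that

$$\mathbb E_\sigma\sup_{r\in\mathcal R}\Big|\sum_i\sigma_ic_ir(x_i)\Big|\le\Gamma\|c\|_2$$

for all finite sequences $x_i\in B$ and $c_i\in\mathbb R$. Here the $\sigma_i$ are independent uniform signs. This quantity is unchanged by taking absolutely convex hulls. It is subadditive under sums of classes, including uniformly convergent infinite sums.

**Fact A.1** ([VW96, §§2.2, 2.6]). If $\mathcal R$ has pseudo-dimension $N$ and is uniformly bounded by $\delta$, then $\Gamma(\mathcal R)\le C\delta\sqrt{N+1}$.

This is Dudley's bound for the measure with masses proportional to $c_i^2$. Recall that $N\le\log_2|\mathcal R|$ and $N\le\dim\operatorname{span}\mathcal R$.

**Fact A.2** ([AB99, Ch. 8]). Suppose a class is computed from its input and finitely many parameters by a bounded number of arithmetic operations, exponentials and comparisons. Then its pseudo-dimension is bounded in terms of the numbers of parameters and operations.

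**Fact A.3** ([CP19]). Let $V\subset\mathbb R^{\mathcal X}$ be a subspace. A randomized algorithm reads $O(\dim V)$ non-adaptively chosen entries of $y\in\mathbb R^{\mathcal X}$ and returns $\hat p\in V$ with $\mathbb E\|\hat p-y\|_D^2\le2\min_{p\in V}\|p-y\|_D^2$.

**Fact A.4.** A polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ has all coefficients bounded by $3^J$.

Indeed, Bernstein's growth inequality [DL93, Ch. 4] bounds it by $(1+\sqrt2)^J$ on the unit circle, and Cauchy's estimate applies.

## B Stable Reproducing Kernels

**Definition B.1.** An $(n_0,S)$-*kernel* for a subspace $V\subset\mathbb R^{\mathcal X}$ consists of functions $k_x\in\mathbb R^{\mathcal X}$ and numbers $\lambda(x)\ge1$, for $x\in\mathcal X$, such that

$$\langle k_x,v\rangle_D=v(x)\ \ (v\in V),\qquad \|k_x\|_{L^1(D)}\le\lambda(x),\qquad\|k_x\|_D^2\le n_0\lambda(x)^2,\qquad\mathbb E_D\lambda^2\le S.$$

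### B.1 Norming subsets

Step 3 of the next proof follows Bos and Vianello [BV19], whose argument Dai and Prymak [DP24] applied to convex bodies. We need weights and arbitrary finite sets, so we give a full proof.

**Lemma B.2.** Let $X\subset\mathbb R^d$ be finite and nonempty, let $w:X\to(0,\infty)$, and let $K\ge1$. Then some $X'\subset X$ with $|X'|\le2(14K)^d$ satisfies

$$\max_Xw|p|\le2\max_{X'}w|p|\qquad(p\in\mathcal P_K).$$

*Proof.* Put $m=dK$, $V_1=w^d\mathcal P_{2m}|_X$ and $V_2=\mathcal P_m|_X$. For $I\subset X$, let $r_j(I)=\dim V_j|_I$.

*Step 1: $r_1(I)\le2^dr_2(I)$.* List the monomials in graded lexicographic order. Call an exponent *standard* if its monomial, restricted to $I$, is not a combination of earlier ones. Then $\dim\mathcal P_n|_I$ counts the standard exponents of degree at most $n$. Multiplying a linear relation by a monomial shows that standard exponents are closed downward. So $\alpha\mapsto\lfloor\alpha/2\rfloor$ sends those of degree at most $2m$ to those of degree at most $m$. This map is at most $2^d$-to-one.

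*Step 2: choice of a measure.* Fix a basis of $V_j$, and let $a_j(x)$ be its vector of values at $x$. For $\mu\in[1,\infty)^X$, put

$$\Sigma_j=\sum_x\mu(x)a_j(x)a_j(x)^\top,\qquad\Phi(\mu)=\log\det\Sigma_1-(2^d+1)\log\det\Sigma_2.$$

Let $I$ range over the sets for which $\{a_j(x)\}_{x\in I}$ is a basis. Then

$$\log\det\Sigma_j=\max_I\sum_{x\in I}\log\mu(x)+O(1)=\int_0^\infty r_j(\{\log\mu>t\})\,dt+O(1),$$

where the first step is Cauchy–Binet and the second is the greedy choice of a maximum-weight basis. The $O(1)$ terms are bounded independently of $\mu$.

Since $r_2(I)\ge1$ for nonempty $I$, Step 1 gives $\Phi(\mu)\le-\max_x\log\mu(x)+O(1)$. So $\Phi$ attains its maximum at some $\mu$. There, its right derivative in each coordinate is nonpositive. Writing $\tau_j(x)=a_j(x)^\top\Sigma_j^{-1}a_j(x)$, this says

$$\tau_1(x)\le(2^d+1)\tau_2(x)\qquad(x\in X).$$

*Step 3: sparsification.* By Carathéodory's theorem for cones, some $\mu'\ge0$ integrates $w^{2d}\mathcal P_{4m}+\mathcal P_{2m}$ exactly as $\mu$ does and has support $X'$ of size at most

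$$2\binom{4m+d}d\le2(e(4K+1))^d\le2(14K)^d.$$

Fix $x\in X$ and $p\in\mathcal P_K$. Recall that $\tau_j(x)=\max_{0\ne v\in V_j}v(x)^2/\int v^2d\mu$. Choose $v\in V_2$ with $v(x)=1$ and $\int v^2d\mu=1/\tau_2(x)$. Since $(wp)^dv\in V_1$,

$$(wp)(x)^{2d}\le\tau_1(x)\int(wp)^{2d}v^2\,d\mu=\tau_1(x)\int(wp)^{2d}v^2\,d\mu'\le\frac{\tau_1(x)}{\tau_2(x)}\max_{X'}(wp)^{2d}.$$

The last step uses $\int v^2d\mu'=\int v^2d\mu$. Finally, $(2^d+1)^{1/(2d)}<2$. ∎

### B.2 Polynomials

**Lemma B.3.** For every $D$ and $K\ge1$, the space $\mathcal P_K|_{\mathcal X}$ has an $(8(14K)^d,50)$-kernel.

*Proof.* Let $n=8(14K)^d$. Among the functions $k$ with $\langle k,p\rangle_D=p(x)$ for all $p\in\mathcal P_K$, let $k_x$ minimize $\max(\|k\|_{L^1(D)},\|k\|_D/\sqrt n)$. Call the minimum $\lambda_0(x)$. By Hahn–Banach,

$$\lambda_0(x)=\max\big\{p(x):\ p\in\mathcal P_K,\ p=a+e\text{ on }\mathcal X,\ \max_{\mathcal X}|a|+\sqrt n\|e\|_D\le1\big\}.$$

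Put $\lambda=\max(\lambda_0,5)$ and $S=\mathbb E_D\lambda^2$. Suppose for contradiction that $S>50$.

Draw $X_0,\dots,X_n$ independently from $\lambda^2D/S$. Call an index $i$ *isolated* if some $p\in\mathcal P_K$ has

$$\frac{|p(X_i)|}{\lambda(X_i)}>2\max_{j\ne i}\frac{|p(X_j)|}{\lambda(X_j)}.$$

Apply Lemma B.2 to the sampled points with $w=1/\lambda$. Isolated indices give distinct points, and each such point lies in $X'$. Hence at most $n/4$ indices are isolated.

On the other hand, $\lambda(X_0)=\lambda_0(X_0)$ with probability at least $1-25/S>1/2$. Condition on such an $X_0$, and let $p=a+e$ attain $\lambda_0(X_0)$. For $j\ge1$,

$$\mathbb E\,\frac{e(X_j)^2}{\lambda(X_j)^2}=\frac{\|e\|_D^2}S\le\frac1{nS}.$$

By Markov's inequality and a union bound, $|e(X_j)|\le\lambda(X_j)/5$ for all $j\ge1$ with probability at least $1-25/S>1/2$. In that case $|p(X_j)|/\lambda(X_j)\le2/5$, whereas $p(X_0)/\lambda(X_0)=1$.

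So index $0$ is isolated with probability greater than $1/4$. By symmetry, the expected number of isolated indices exceeds $n/4$, a contradiction. ∎

### B.3 Piecewise polynomials

**Lemma B.4.** Partition $B$ into $N$ cells. Let $V$ consist of the functions that are polynomials of degree less than $k$ on each cell. For every $D$, the space $V|_{\mathcal X}$ has an $(N,1+2k^d)$-kernel.

*Proof.* Let $k_x$ be the reproducing kernel of $V$ in $L^2(D)$. It is supported on the cell $I$ containing $x$. Thus $\|k_x\|_D^2=k_x(x)$ and $\|k_x\|_{L^1(D)}^2\le D(I)k_x(x)$. Also $\sum_{x\in I}D(x)k_x(x)\le\dim\mathcal P_{k-1}\le k^d$. Take $\lambda(x)^2=1+(D(I)+1/N)k_x(x)$. ∎

## C Sufficient Condition for Recovery

### C.1 One round

Repeated importance sampling of the residual is a known device for linear approximation [WW07, Kri19]. Here we combine it with a convex constraint and the kernels above.

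**Lemma C.1.** Suppose that

- $V$ has an $(n_0,S)$-kernel, and $\pi=\lambda^2D/\mathbb E_D\lambda^2$;
- $\mathcal G\subset V+\mathcal R$ on $\mathcal X$, with $\Gamma(\mathcal R)\le\Gamma$;
- $\alpha,\eta>0$ and $n\ge512\,S(n_0+\Gamma^2/\eta)/\alpha$.

Then, for any fixed $f\in\overline{\mathcal F}$, the update (4) satisfies $\mathbb EL(f^+)\le\mathrm{OPT}+\alpha L(f)+\eta$.

*Proof.* Put $\xi=y-f(x)$, and define the linear functional

$$Z(h)=\sum_iu_i\xi_ih(x_i)-\mathbb E[\xi h(x)].$$

The objective in (4) equals $L(h)-2Z(h)$ plus a constant. Therefore

$$\Delta:=L(f^+)-\mathrm{OPT}\le2Z(f^+-f^*).$$

Let $(\Pi h)(x)=\langle k_x,h\rangle_D$. We bound $Z(\Pi h)$ and $Z(h-\Pi h)$ separately.

First, $Z(\Pi h)=\langle z,h\rangle_D$, where $z$ is $\sum_iu_i\xi_ik_{x_i}$ minus its mean. By independence,

$$\mathbb E\|z\|_D^2\le\frac1n\,\mathbb E_{x\sim D}\Big[\frac{S}{\lambda(x)^2}\,\xi^2\|k_x\|_D^2\Big]\le\frac{Sn_0L(f)}n.$$

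Second, $I-\Pi$ annihilates $V$. So for $h\in\overline{\mathcal F}$,

$$|Z(h-\Pi h)|\le W:=\sup_{r\in\mathcal R}|Z(r-\Pi r)|.$$

Put $c_i=u_i\xi_i\lambda(x_i)$, so that $\mathbb E\|c\|_2^2\le SL(f)/n$. Symmetrization gives

$$\mathbb EW\le2\,\mathbb E\sup_r\Big|\sum_i\sigma_ic_i\frac{r(x_i)}{\lambda(x_i)}\Big|+2\,\mathbb E\sup_r\Big|\sum_i\sigma_ic_i\frac{\Pi r(x_i)}{\lambda(x_i)}\Big|.$$

Condition on the sample. The first Rademacher average is at most $\Gamma\|c\|_2$, because $\lambda\ge1$. For the second, the bound $\|k_x\|_{L^1(D)}\le\lambda(x)$ lets us write $\Pi r(x_i)/\lambda(x_i)=\mathbb E[s_ir(x_i')]$. Here $x_i'\in\mathcal X$ and $s_i\in[-1,1]$ are random, with a law that does not depend on $r$. Jensen's inequality bounds this average by $\Gamma\|c\|_2$ too. Hence $\mathbb EW\le4\Gamma\sqrt{SL(f)/n}$.

By (2), $\Delta\le2\|z\|_D\sqrt\Delta+4W$. Thus $\Delta\le4\|z\|_D^2+8W$, and

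$$\mathbb E\Delta\le\frac{4Sn_0L(f)}n+32\Gamma\sqrt{\frac{SL(f)}n}\le\frac{\alpha L(f)}2+\sqrt{2\alpha\eta L(f)}\le\alpha L(f)+\eta.\qquad∎$$

### C.2 Recovery guarantee

**Lemma C.2.** Suppose that

- for every $D$ and $\eta>0$, the first two conditions of Lemma C.1 can be met with $S(n_0+\Gamma^2/\eta)\le M(\eta)$, where $M(\eta)\ge1$;
- $E_K<\infty$ and $t_0=\lceil\log_2(1+E_K^2/\epsilon_0)\rceil$.

Then Algorithm 1 achieves (1) with probability at least $0.95$, using

$$O\Big((K+1)^d+\sum_{t=0}^{t_0}M(2^t\epsilon_0)+\frac{M(\epsilon_0)}\epsilon\Big)$$

labels.

*Proof.* Apply Fact A.3 to $\mathcal P_K$ and a vector $y$ holding one independent label for each pool point. Some polynomial is within $E_K$ of $f^*$ in $L^2(D)$. Hence $\mathbb E\|\hat p-y\|_D^2\le4\mathrm{OPT}+4E_K^2$, and so $\mathbb E\|\hat p-f^*\|_D^2\le10\mathrm{OPT}+8E_K^2$. Projection onto $\overline{\mathcal F}$ does not increase the distance to $f^*$. The initial $f$ therefore has

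$$\mathbb EL(f)\le22\,\mathrm{OPT}+16E_K^2.$$

For $t=t_0,\dots,0$, run a round with $\alpha=1/4$ and $\eta=2^t\epsilon_0$. By Lemma C.1 and induction, $\mathbb EL(f)\le22\mathrm{OPT}+8\cdot2^t\epsilon_0$ after round $t$.

Run the last round with $\alpha=\epsilon/1000$ and $\eta=\epsilon_0/1000$, using the kernel chosen for $\epsilon_0$. It costs $O(M(\epsilon_0)/\epsilon)$ labels and gives

$$\mathbb EL(f)-\mathrm{OPT}\le(\epsilon\,\mathrm{OPT}+\epsilon_0)/40.$$

By Markov's inequality, $L(f)\le(1+\epsilon/2)\mathrm{OPT}+\epsilon_0/2$ with probability at least $0.95$. Now (1) follows from $L(\tilde f)\le(1+\epsilon/4)L(f)+(1+4/\epsilon)\|\tilde f-f\|_D^2$. ∎

### C.3 Proof of Theorem 4.2

Tameness gives $E_q<\infty$. Choose $K\ge\max(q,1)$ with $K^d+E_K^2/\epsilon_0=O(\Psi(\epsilon_0))$, and put $\delta=E_K+\sqrt{\epsilon_0}$.

For $j\ge0$, take a net $\mathcal N_j$ for $\mathcal G$ modulo $\mathcal P_K$ at scale $2^{-j}\delta$. We may take $\mathcal N_0=\{0\}$ and $\log|\mathcal N_j|\le C(j+\log(1/\epsilon_0))$.

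For $g\in\mathcal G$, let $g_j$ be its approximant in $\mathcal N_j$. Subtracting a best polynomial approximation from $g_j-g_{j-1}$ leaves a function $r_j$ with $\|r_j\|_\infty\le3\cdot2^{-j}\delta$. As $g$ varies, $r_j$ takes at most $|\mathcal N_j||\mathcal N_{j-1}|$ values. Since $\mathcal P_K$ is closed, $g-\sum_{j\ge1}r_j\in\mathcal P_K$ on $B$. By Fact A.1, $\mathcal G\subset\mathcal P_K+\mathcal R$ with

$$\Gamma(\mathcal R)\le C\delta\sum_{j\ge1}2^{-j}\sqrt{j+\log(1/\epsilon_0)}\le C\delta\sqrt{\log(1/\epsilon_0)}.$$

By Lemma B.3, we may take $M(\eta)=C(K^d+\delta^2\log(1/\epsilon_0)/\eta)$. Also $t_0=O(\log(1/\epsilon_0))$, because $E_K\le E_q$. Lemma C.2 gives the theorem. ∎

## D Lower Bound

In Sections D.1–D.3, constants depend only on $d$. Let $U$ be the uniform distribution on $B$.

### D.1 Nearly orthogonal peaks force queries

**Definition D.1.** An *$N$-system* consists of distinct points $x_1,\dots,x_N\in B$ and functions $f_1,\dots,f_N\in\mathcal F$ such that, with $\delta=10\sqrt{N\epsilon_0}$,

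$$f_i(x_i)=\delta,\qquad\sum_{j\ne i}f_i(x_j)^2\le\delta^2/100.$$

This is a real-valued analogue of the star sets of Hanneke and Yang [HY15].

**Lemma D.2.** If an $N$-system exists, achieving (3) with probability $2/3$ requires at least $N/(12\epsilon)$ queries.

*Proof.* Let $D$ be uniform on the $x_i$. Under $Y_0$, all labels are zero. Success then means $\|\tilde f\|_D\le\sqrt{\epsilon_0}$.

Under $Y_i$, the label at $x_i$ equals $\delta/(4\epsilon)$ with probability $4\epsilon$, and labels are otherwise zero. The regression function $\delta\mathbf 1_{x_i}$ has norm $10\sqrt{\epsilon_0}$ and is within $\sqrt{\epsilon_0}$ of $f_i$. Since $f^*$ is its projection, $\|f^*\|_D\ge9\sqrt{\epsilon_0}$. Also $\mathrm{OPT}\le L(0)=25\epsilon_0/\epsilon$. Success therefore requires

$$\|\tilde f\|_D\ge(9-\sqrt{26})\sqrt{\epsilon_0}>\sqrt{\epsilon_0}.$$

So the outputs under $Y_0$ and $Y_i$ have total variation distance at least $1/3$.

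An algorithm with $n$ queries visits some $x_i$ at most $n/N$ times in expectation under $Y_0$. Couple its runs under $Y_0$ and $Y_i$ until the first nonzero label. They differ with probability at most $4\epsilon n/N$. ∎

**Lemma D.3.** Suppose that $\mathcal G$ is affine-closed and has no $N$-system. Put $\delta=10\sqrt{N\epsilon_0}$ and $T=400\cdot2^dN$. Then some $u$ with $\|u\|_U\le\sqrt T$ satisfies

$$|g(0)-\langle g,u\rangle_U|\le\delta\qquad(g\in\mathcal G).\tag{5}$$

*Proof.* Suppose some $f\in\mathcal F$ has $f(0)=\delta$ and $\|f\|_U^2\le\delta^2/T$. Draw $X_1,\dots,X_{2N}$ independently and uniformly from $\frac12B$. Given $X_i$, the difference $X_j-X_i$ has density at most $2^d$ with respect to $U$. Hence

$$\mathbb E\sum_{j\ne i}f(X_j-X_i)^2\le\delta^2/200.$$

By Markov's inequality, in some outcome the points are distinct and this sum is at most $\delta^2/100$ for $N$ indices $i$. The corresponding translates $f(\cdot-X_i)$ form an $N$-system, a contradiction.

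Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$ on its span. Since no such $f$ exists, rescaling gives

$$|f(0)|\le\delta\|f\|_{\mathcal F}+\sqrt T\|f\|_U\qquad(f\in\operatorname{span}\mathcal F).$$

By Hahn–Banach, the functional $(f,f)\mapsto f(0)$ extends to $\operatorname{span}\mathcal F\oplus L^2(U)$ with the same bound. Take $u$ to represent its second component. ∎

### D.2 An inverse theorem

**Theorem D.4.** Suppose that

- $\mathcal G$ is affine-closed and $T\ge1$;
- (5) holds for some $u$ with $\|u\|_U\le\sqrt T$.

Then $E_J\le C\delta$ for some integer $1\le J\le CT^{1/d}$.

*Proof.* *Step 1: a smooth mean-value identity.* Fix a smooth radial probability density $\rho$ supported in $B$, and put $\rho_s(z)=s^{-d}\rho(z/s)$. Let $\zeta\sim\rho$, and let $O$ be an independent uniformly random orthogonal matrix. For $y\ne0$, the vector $|\zeta|Oy$ has density $\rho_{|y|}$. Define

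$$\kappa=\int\rho_{|y|}\,u(y)\,dU(y).$$

This function is radial, is supported in $B$, and has $\|\kappa\|_1\le\sqrt T$. Apply (5) to $x\mapsto g(b+A|\zeta|Ox)$ and average over $\zeta$ and $O$. This gives

$$\Big|g(b)-\int g(b+Az)\kappa(z)\,dz\Big|\le\delta\qquad(g\in\mathcal G,\ b\in\mathbb R^d,\ \|A\|\le1).\tag{6}$$

Fix a real even Schwartz function $\chi$ whose Fourier transform is $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Put $\chi^\Omega(z)=\Omega^d\chi(\Omega z)$. All moments of $\chi$ of positive order vanish, so Taylor's theorem gives

$$\|\rho_s-\rho_s*\chi^\Omega\|_1=\|\rho-\rho*\chi^{s\Omega}\|_1\le C\min(1,(s\Omega)^{-d}).$$

Let $\kappa'=\kappa-\kappa*\chi^\Omega$. By Cauchy–Schwarz,

$$\|\kappa'\|_1\le C\sqrt T\Big(\int\min(1,(\Omega|y|)^{-2d})\,dU(y)\Big)^{1/2}\le C\sqrt{2T}\,\Omega^{-d/2}.$$

Fix $\Omega=C_1T^{1/d}$, with $C_1\ge1$ large enough that $\|\kappa'\|_1\le1/2$.

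*Step 2: high frequencies.* Fix $g\in\mathcal G$, and choose $n$ with $|g(x)|=O((1+|x|)^n)$. For $\tau>0$, define

$$\|v\|_{(\tau)}=\sup_{x\in\mathbb R^d}(1+\tau|x|)^{-n}|v(x)|.$$

Convolution with a function $k$ multiplies this norm by at most $\int|k(z)|(1+\tau|z|)^ndz$. For each kernel used below, this factor tends to $\|k\|_1$ as $\tau\to0$.

Put $h=g*\chi^{2\Omega}$, $v=g-h$ and $e=g-g*\kappa$. By (6), $|e|\le\delta$ everywhere. Since $v*\chi^\Omega=0$,

$$v-v*\kappa'=v-v*\kappa=e-e*\chi^{2\Omega}.$$

For small $\tau$, this gives $\|v\|_{(\tau)}\le\frac23\|v\|_{(\tau)}+C\delta$. The norm is finite. Rearranging and letting $\tau\to0$, we obtain

$$|g-h|\le C\delta\quad\text{on }\mathbb R^d.\tag{7}$$

*Step 3: low frequencies.* Fix a unit vector $\theta$, and let $\partial$ denote the derivative along it. We have $\partial^{j+1}h=\partial^jh*\partial\chi^{4\Omega}$. So there is $\Lambda=C_2\Omega\ge2\Omega$ such that, for all small $\tau$, the numbers

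$$H_j=\Lambda^{-j}\|\partial^jh\|_{(\tau)}$$

are finite and nonincreasing in $j$. In particular, the Taylor series of $h$ along $\theta$ converges to $h$ locally uniformly.

Let $\nu$ be the unit mass at $0$ minus $\kappa(z)\,dz$. Its moments $m_j=\int(\theta^\top z)^jd\nu$ satisfy $|m_j|\le2\sqrt T$. Take $A=a\theta\theta^\top$ in (6), convolve in $b$ with $\chi^{2\Omega}$, and expand:

$$\Big|\sum_{j\ge0}\frac{m_j\,\partial^jh(b)}{j!}\,a^j\Big|\le C\delta\qquad(|a|\le1,\ b\in\mathbb R^d).\tag{8}$$

We now find a moment that is not too small. Put $\mu_j=|m_j|\Lambda^j/j!$. Since $\Lambda\ge2\Omega$, we have $|\hat\kappa(\Lambda\theta)|=|\widehat{\kappa'}(\Lambda\theta)|\le1/2$. Hence

$$\sum_j\mu_j\ge|\hat\nu(\Lambda\theta)|\ge1/2.$$

Let $J=\lceil(66+d)\Lambda\rceil$. For $j>J$ we have $\Lambda^j/j!\le24^{-j}$. Also $\sqrt T\le\Lambda^{d/2}\le4^J$. Therefore

$$\sum_{j>J}\mu_j\le2\sqrt T\sum_{j>J}\frac{\Lambda^j}{j!}\le\frac{6^{-J}}8.\tag{9}$$

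It follows that $\mu_i\ge2^{-J}/4$ for some $i\le J$.

For each $b$, truncate (8) at degree $J$ and apply Fact A.4 to the coefficient of $a^i$. Take the weighted supremum over $b$. By (9) and the monotonicity of $H_j$,

$$\frac{2^{-J}}4H_i\le\mu_iH_i\le3^J\Big(C\delta+\sum_{j>J}\mu_jH_j\Big)\le3^JC\delta+\frac{2^{-J}}8H_i.$$

Thus $H_{J+1}\le H_i\le8C\,6^J\delta$. Using (9) once more,

$$\frac{\|\partial^{J+1}h\|_{(\tau)}}{(J+1)!}=\frac{\Lambda^{J+1}}{(J+1)!}H_{J+1}\le C\delta.$$

Let $\tau\to0$. The bound then holds everywhere and in every direction $\theta$. By Taylor's theorem along rays, $h$ is within $C\delta$ on $B$ of its degree-$J$ Taylor polynomial at $0$. Together with (7), this gives $\operatorname{dist}(g,\mathcal P_J)\le C\delta$. Neither $J$ nor $C$ depends on $g$. ∎

### D.3 Proof of Theorem 4.1

The hypothesis on $\epsilon_0$ provides a $1$-system. If $N$-systems exist for arbitrarily large $N$, then Lemma D.2 rules out any finite number of queries. Otherwise let $N$ be the largest size of a system.

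Apply Lemma D.3 with $N+1$, and then Theorem D.4. We obtain $J$ with $J^d\le CN$ and $E_J^2\le CN\epsilon_0$. Hence $\Psi(\epsilon_0)\le CN$, and Lemma D.2 completes the proof. ∎

### D.4 Passive learning

Suppose that $\mathcal G$ is affine-closed and contains $g$ with $g(x_1)-g(x_0)=2\delta>0$ for some $x_0,x_1\in B$. Then $(g-g(x_0))/2\in\mathcal F$. For small $\epsilon_0$, give $x_1$ mass $100\epsilon_0/\delta^2$ and give $x_0$ the rest.

The label distributions $Y_0$ and $Y_1$ of Lemma D.2 again require different outputs. One passive sample reveals a nonzero label with probability $400\epsilon\epsilon_0/\delta^2$. So a passive learner needs $\Omega(1/(\epsilon\epsilon_0))$ labels.

## E Results for Active Deep Learning

### E.1 Proof of Theorem 5.2

By Theorems 4.1 and 4.2, it suffices to check tameness.

Let $\phi$ be regular. In the periodic case, restrict $b$ to one period. In the other case, neurons with $|b|>1+(C/\eta)^{1/a}$ are within $\eta$ of $\mathcal P_q$. By the Hölder condition, a parameter grid of size polynomial in $1/\eta$ covers the remaining neurons.

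For deep ensembles, the functions $g-g(0)$ are uniformly Lipschitz. They have finite pseudo-dimension by Fact A.2, so their $L^1(U)$ covering numbers are polynomial [VW96, §2.6]. Two such functions at uniform distance $\eta\le1$ are at $L^1(U)$ distance at least $c\eta^{d+1}$. Their uniform covering numbers are therefore polynomial too. ∎

### E.2 Proof of Theorem 5.3(a)

*Upper bound.* For $r\le1$, partition $B$ into $O(r^{-d})$ cells of diameter at most $r$. Let $z(x)$ be a fixed point of the cell containing $x$. The derivatives of order $k-1$ of the functions $g\in\mathcal G$ are uniformly Lipschitz. Subtracting the Taylor polynomial of degree $k-1$ at $z(x)$ therefore leaves a remainder bounded by $Cr^k$.

This remainder is computed from $x$, $z(x)$ and the parameters by a number of arithmetic operations and comparisons that does not depend on $r$. Facts A.1 and A.2 give $\Gamma\le Cr^k$. The same argument applies to deep ReLU ensembles, with $k=1$.

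Take $r=\min(1,\eta^{1/(d+2k)})$. Lemma B.4 gives $M(\eta)=C(1+\eta^{-d/(d+2k)})$. Apply Lemma C.2 with $K=k$. The sum over rounds is $O(\epsilon_0^{-d/(d+2k)})$, as required.

*Lower bound.* We recall the classical bound $E_K\ge cK^{-k}$. Let $p_j$ be the best degree-$j$ approximation to $\phi$ on $[-1,1]$. Jackson's theorem bounds its error by $Cj^{-k}$ [DL93, Ch. 7]. For $K$ a power of two, dyadic telescoping and Bernstein's derivative inequality give $|p_K^{(k+1)}|\le CK$ on $[-1/2,1/2]$.

The $(k+1)$-st difference of $\phi$ on the points $-ks,\dots,0,s$ equals $s^k$. Hence, for $ks\le1/2$,

$$s^k\le CKs^{k+1}+2^{k+1}\max_{[-1,1]}|\phi-p_K|.$$

Taking $s=c/K$ proves the bound, by homogeneity of $\phi$ and monotonicity of $E_K$. A deep ReLU dictionary contains a multiple of a single neuron, so it also has $E_K\ge c/K$. Thus $\Psi(\epsilon_0)\ge c\epsilon_0^{-d/(d+2k)}$, and Theorem 4.1 applies. ∎

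### E.3 Proof of Theorem 5.3(b) and (c)

*Upper bound.* Each activation in (b) is holomorphic with bounded derivative on $|\operatorname{Im}z|\le1$. If $f$ is real on $\mathbb R^d$ and Lipschitz on a complex tube around it, then $|\operatorname{Im}(Rf+b)|\le1$ on a thinner tube. By induction on depth, all $g\in\mathcal G$ are holomorphic and uniformly Lipschitz on one fixed tube. Truncating the Chebyshev expansion of $g-g(0)$ on $[-1,1]^d$ gives $E_K\le Ce^{-cK}$.

In (c), $\phi$ is entire and $|\phi'(z)|\le Ce^{|\operatorname{Im}z|^2}$. Cauchy's estimate on circles of radius $\sqrt K$ and Taylor's theorem give $E_K\le(C/K)^{K/2}$.

Let $p_j\in\mathcal P_j$ be a best approximation to $g$. Then $g-p_K=\sum_{j\ge K}(p_{j+1}-p_j)$. By Fact A.1, $\mathcal G\subset\mathcal P_K+\mathcal R$ with

$$\Gamma(\mathcal R)\le C\sum_{j\ge K}E_j(j+2)^{d/2}.$$

So $E_K^2\le\epsilon_0$ and $\Gamma^2\le\epsilon_0$ hold for some $K=O(\log(1/\epsilon_0))$ in (b), and for some $K=O(\log(1/\epsilon_0)/\log\log(1/\epsilon_0))$ in (c). Then $t_0\le1$, and Lemmas B.3 and C.2 give $O(K^d/\epsilon)$ labels.

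*Lower bound.* Let $K$ be large, and put $n=K+1$ and $s=2R/n$. The $n$-th central difference of $\phi$ with step $s$ is bounded by $2^nE_K$ on all of $\mathbb R$. Its distributional Fourier transform is $(2i\sin(s\omega/2))^n\hat\phi(\omega)$.

Fix a nonzero even Schwartz function $\psi$ whose Fourier transform is nonnegative and supported in $(-1,1)$. Test the difference against $e^{-i\omega_0t}\psi(t)$. If $\hat\phi$ has constant phase and $\sin(s\omega/2)>0$ on $|\omega-\omega_0|\le1$, we get

$$E_K\ge c\min_{|\omega-\omega_0|\le1}\sin^n(s\omega/2)\,|\hat\phi(\omega)|.$$

For $\omega>0$, the transforms are as follows, up to nonzero constant factors.

| sigmoid | tanh | softplus | Swish | GELU |
|---|---|---|---|---|
| $\frac1{\sinh\pi\omega}$ | $\frac1{\sinh(\pi\omega/2)}$ | $\frac1{\omega\sinh\pi\omega}$ | $\frac{\cosh\pi\omega}{\sinh^2\pi\omega}$ | $(1+\omega^{-2})e^{-\omega^2/2}$ |

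In (b), the dictionary contains $\mathcal G_1$, and $\omega_0=n/R$ gives $E_K\ge e^{-CK}$. For GELU, $\omega_0=2$ gives $E_K\ge(c/n)^n$. For sine, the difference has amplitude $(2\sin(s/2))^n$, which gives the same bound.

Consequently $E_K^2/\epsilon_0\ge\epsilon_0^{-1/2}$ whenever $K\le c\log(1/\epsilon_0)$ in (b), or $K\le c\log(1/\epsilon_0)/\log\log(1/\epsilon_0)$ in (c). For larger $K$, the term $K^d$ has at least the claimed order. Theorem 4.1 completes the proof. ∎

## F Bound on the Size of the Unlabeled Dataset

*Proof of Proposition 5.4.* Sections C.3, E.1 and E.3 give $\mathcal G\subset\mathcal P_K+\mathcal R$ for some fixed $K$ and some bounded class $\mathcal R$ with $\Gamma(\mathcal R)<\infty$. Since $E_0<\infty$, the polynomial parts are bounded modulo constants. Hence every $h\in\mathcal F-\mathcal F$ has the form $a+h_0$, with $a\in\mathbb R$ and $h_0$ in a class $\mathcal H$ whose uniform bound and $\Gamma(\mathcal H)$ are both $O(1)$. In particular, $|a|\le\|h\|_D+O(1)$.

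Draw $m\ge1/(\epsilon\epsilon_0)+1/\epsilon_0^2$ examples with hidden labels. Let $\hat P$ be their empirical distribution, $\hat L$ its loss, and $P$ the true distribution. Run Algorithm 1 on $\hat P$. A query at a repeated input reveals the label of a random copy.

Fix $f^\circ\in\mathcal F$ with $s^2:=L(f^\circ)\le\mathrm{OPT}+\epsilon_0$, and put $\xi=y-f^\circ(x)$. For $f\in\mathcal F$ and $h=f-f^\circ=a+h_0$,

$$[\hat L(f)-\hat L(f^\circ)]-[L(f)-L(f^\circ)]=2a(\hat P-P)(h_0-\xi)+(\hat P-P)(h_0^2-2\xi h_0).$$

By symmetrization, contraction and the definition of $\Gamma$, both empirical processes on the right have expected supremum $O((1+s)/\sqrt m)$. So with probability $0.99$, for all $f\in\mathcal F$, the right side has absolute value at most

$$C(\|h\|_D+1)\frac{1+s}{\sqrt m}\le\frac{\|h\|_D^2}4+O(\epsilon s^2+\epsilon_0)\le\frac{L(f)-\mathrm{OPT}}2+O(\epsilon s^2+\epsilon_0),$$

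where the first step uses the choice of $m$ and the second uses (2).

With probability $0.99$, $\hat L(f^\circ)\le100s^2$. With probability $0.95$, $\hat L(\tilde f)\le(1+\epsilon)\hat L(f^\circ)+\epsilon_0$. On these three events, $L(\tilde f)-\mathrm{OPT}=O(\epsilon\,\mathrm{OPT}+\epsilon_0)$. Dividing $\epsilon$ and $\epsilon_0$ by a constant gives (1) and changes the sample bounds by a constant factor. ∎
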